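# One Aperiodic Trajectory Determines the Connections of a Generic tanh IIR Filter Under Classical Test Inputs, Stable or Not

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Persistence of excitation conditions are derived for discrete-time IIR filters built from tanh units and delays. The input may be any bounded signal with a rational $z$-transform, including zero. Suppose the network is strongly connected, its loop delays have no common factor, and its nonzero connection weights avoid an explicit finite set of hyperplanes. Then, from every initial state, either the hidden signals are eventually periodic or the noise-free scalar output determines the connection weights, up to relabeling, sign and retiming, among all networks with no more units. No stability is assumed. If an aperiodic sinusoid reaches a unit, then small error on any long window forces estimates from a compact set to approach an equivalent network. The input taps and biases require only the familiar linear excitation condition.**

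## I. Introduction

A SINGLE output record is used to identify nonlinear IIR filters that have the form of neural networks with hidden units. The problem comes from Yao and Sethares [1]. They showed that a modified genetic algorithm (GA) drives the estimation error to zero under ideal matching, and they applied it to feedforward and recurrent networks. They also observed that zero error need not give the right parameters unless the data satisfy a persistence of excitation condition suited to the nonlinearity, and they left the derivation of such conditions open. For linear filters the condition counts spectral lines, each sinusoid paying for two parameters [2], [3].

For tanh filters the answer is very different. Take a network that is *primitive* (strongly connected, with coprime loop delays) and *generic* (no small integer relation holds among its nonzero connection weights). Drive it from any initial state with a bounded input that has a rational $z$-transform. We prove that the output determines the connection weights up to the obvious symmetries, among networks with no more units, *unless the hidden signals are eventually periodic*. One sinusoid can therefore identify arbitrarily many weights, and so can a decaying transient or a chaotic motion with no input at all. Neither the true filter nor the candidate has to be stable. This matters for the GA, whose gene pool may contain unstable candidates.

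Most identifiability results for neural networks assume that the whole input-output map is known. Sussmann treated one hidden layer [4], Fefferman treated generic deep networks [5], and Vlačić and Bölcskei settled the feedforward tanh case [6]. The present work is closest to that of Albertini and Sontag [7], [8], who recovered the weights of generic single-layer recurrent networks from their responses to all inputs. For analytic models with $h$ parameters, $2h+1$ generic experiments carry as much information as all experiments [9], and a zero-one law for a single random experiment is given in [10]. Such results do not decide whether a prescribed record is informative. Excitation conditions for fixed step and ReLU features appear in [11], and exciting inputs for local identification of feedforward networks are designed in [12]. Independence of the parameter sensitivities was proved for one hidden layer by Fukumizu [13] and for deep feedforward tanh networks by Grohs and Trödler [14]. We prove a counterpart along one recurrent trajectory, with the pattern of nonzero connections held fixed.

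The difficulty is that a discrete-time record is a countable set, with no variable in which to differentiate or continue analytically. The proof has three steps. First, time is restricted to an arithmetic progression on which the signals generate an integral domain, a device familiar from arithmetic dynamics [15]. Second, the theorem of Ax [16] is carried over to this domain by a stratification argument like that of Kirby and Zilber [17]. (Ax's theorem has also been used to study attention networks [18].) It allows only boundedly many independent unexpected relations on a window of any length. One such relation would recur periodically, so there can be none. Third, a pole argument in the tradition of [5], [6], [14] separates the units.

Section II describes the filters and the hypotheses. Section III proves the identification and excitation theorems. Section IV gives examples, including some that show why hypotheses are needed, and Section V concludes.

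## II. Neural IIR Filters and Their Records

### A. Problem Statement

A *network* with $n$ units is the filter

$$g_j(k)=\sum_{l=1}^{n}\sum_{r=0}^{M} w_{jlr}\,x_l(k-r)+v_j(k),\qquad 0\le j\le n \tag{2.1}$$

$$v_j(k)=b_j+\sum_{r=1}^{m}a_{jr}\,u(k-r) \tag{2.2}$$

$$x_j(k)=\tanh g_j(k)\quad(1\le j\le n),\qquad y(k)=g_0(k). \tag{2.3}$$

The $w_{jlr}$ are the *connection weights*, the $v_j$ are the *drives*, and the $x_j$ are the *hidden signals*. A connection is present when its weight is nonzero. We require $w_{jl0}=0$ for $1\le j\le l$, so that the equations can be evaluated in order. The form includes deep networks, skip connections, and feedback of past outputs into the units. Logistic units reduce to it by an affine change of variables.

A *record* consists of the signals produced for $k\ge0$ from an initial state $x_l(k)\in[-1,1]$, $-M\le k<0$. Only $u$ and $y$ are observed. A *model* is a second network, marked by hats, with the same input and its own initial state. Its error on a window of length $d$ is

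$$e=\frac1d\sum_{k=k_0+1}^{k_0+d}\big(y(k)-\hat y(k)\big)^2. \tag{2.4}$$

The problem is to decide when zero or small error forces the model to be the true network.

### B. Features of the Problem

*1) Inputs:* Throughout, $u$ is bounded and satisfies a linear recurrence with constant real coefficients for all large $k$. Equivalently, it is bounded and has a rational $z$-transform. Zero, impulses, steps, periodic sequences, and finite sums of damped or undamped sinusoids are all allowed. The undamped part of $u$ is denoted by $u_\infty$.

*2) Symmetries:* Units can be relabeled, negated, or retimed (shifted in time, as in [19]). A model with $n$ units is *equivalent* to the true network if there are a permutation $\pi$, signs $\epsilon_j$, and integers $s_j$, with $\pi(0)=0$, $\epsilon_0=1$ and $s_0=0$, such that

$$\hat w_{\pi(j),\pi(l),r}=\epsilon_j\epsilon_l\,w_{j,l,r+s_j-s_l}\quad\text{for all } j,l,r \tag{2.5}$$

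$$\hat v_{\pi(j)}(k)=\epsilon_j\,v_j(k+s_j)\quad\text{for all large }k. \tag{2.6}$$

Weights with delays out of range are read as zero.

*3) The Linear Condition:* The input satisfies the *linear condition* if no nontrivial real combination of $1,u(k-1),\dots,u(k-m)$ vanishes for all large $k$. For a sum of $R$ sinusoids with distinct frequencies in $(0,\pi)$, this says that $2R\ge m$. When the condition holds, (2.6) fixes the model's $m$ input taps and bias at each unit. When it fails, these parameters can be moved along a line with no eventual effect on the drives.

*4) Reduced Records:* A *duplicate* is an identity

$$x_l(k+s)=\epsilon\,x_j(k),\qquad \epsilon=\pm1,\quad (l,s)\ne(j,0), \tag{2.7}$$

that holds for all $k$ in an infinite arithmetic progression. In particular, a unit that is constant along a progression gives a duplicate. A record is *reduced* if it has no duplicate and every unit has a path to the output.

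*5) Generic and Primitive Networks:* A network is *generic* if no nontrivial combination of its nonzero connection weights with coefficients in $\{0,\pm1,\pm2\}$ vanishes. It is *primitive* if some unit is connected to the output and, for all units $j,l$ and all large $L$, there is a path from $l$ to $j$ of total delay $L$. The second requirement holds when the units are strongly connected and the loop delays have greatest common divisor one.

### C. Results Quoted from the Literature

Four classical facts are used.

**F1** (Frisch [20]). Let $X\subset\mathbb R^D$ be compact. Consider the subsets of $X$ cut out by families of real analytic functions on $\mathbb R^D$. Every decreasing sequence of such sets stabilizes. They are therefore the closed sets of a Noetherian topology, and each has finitely many irreducible components.

**F2** (Łojasiewicz; see [21]). The common zeros in a closed cube of finitely many real analytic functions on $\mathbb R^p$ form a finite union of connected real analytic submanifolds.

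**F3** (Ax [16, Th. 3]). Let $t_1,\dots,t_p$, $p\ge1$, be real analytic functions on a connected open set that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(t_1,\dots,t_p,e^{t_1},\dots,e^{t_p})$ has transcendence degree at least $p+1$ over $\mathbb R$.

**F4** (Borel; see [22, Ch. 1]). Let $\beta_a,\gamma_a$ be finitely many entire functions. Suppose each $\beta_a$ has finite order and no difference $\gamma_a-\gamma_b$, $a\ne b$, is a polynomial. If $\sum_a\beta_ae^{\gamma_a}\equiv0$, then every $\beta_a\equiv0$.

## III. Identification from One Record

Propositions 3.1–3.5 hold for any record of any network. Two networks with a common input can be treated as one network with two outputs.

Let the state $\xi(k)$ collect the last $M$ values of the hidden signals, together with enough past inputs to evaluate the drives and the recurrence for $u$. For large $k$ we have $\xi(k+1)=\Phi(\xi(k))$, with $\Phi$ real analytic on some $\mathbb R^D$. Only such $k$ are considered. The Euclidean closure $X$ of the set of these states is compact, and $\Phi(X)\subset X$.

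*Proposition 3.1:* There are integers $q$ and $P\ge1$ such that the ring of sequences

$$\mathcal A=\big\{\,\big(f(\xi(q+Pk))\big)_{k\ge0} : f\text{ real analytic on }\mathbb R^D\big\}$$

is an integral domain, and every member of $\mathcal A$ that vanishes along an infinite arithmetic progression is zero.

*Proof:* Use the topology of F1, in which $\Phi$ is continuous. Choose $q,P$ so that the closure $Z$ of $\{\xi(q+Pk):k\ge0\}$ is minimal. Every subprogression then has the same closure, which proves the second assertion.

The map $\Psi=\Phi^P$ sends $Z$ onto a dense subset of $Z$. Hence each irreducible component of $Z$ is the closure of the image of a component. There are finitely many components, so $\Psi$ permutes them, and some power $\Psi^c$ maps each into itself. A component containing $\xi(q)$ thus contains every $\xi(q+cPk)$, and it equals $Z$ by minimality. So $Z$ is irreducible, and $\mathcal A$ has no zero divisors. □

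The members of $\mathcal A$ are bounded, and $\mathcal A$ is closed under $\exp$ and $\tanh$. The shift $(\tau f)(k)=f(k+1)$ is an injective endomorphism of $\mathcal A$, so it extends to the fraction field. All fields below are subfields of this fraction field.

A *node* is a pair $\nu=(j,i)$, consisting of a unit $j$ and an *index* $i$. For $i\ge0$ it carries the sequence $g_\nu=(g_j(q+Pk+i))_{k\ge0}\in\mathcal A$, and likewise $x_\nu$ and $v_\nu$. An *output node* $(0,i)$ carries $g_\nu$ and $v_\nu$. Write $\nu+s=(j,i+s)$, so that $\tau g_\nu=g_{\nu+P}$. For $\mu=(l,i-r)$ put $w_{\nu\mu}=w_{jlr}$, and call $\mu$ a *parent* of $\nu$ if this weight is nonzero. For $i\ge M$,

$$g_\nu=\sum_\mu w_{\nu\mu}x_\mu+v_\nu. \tag{3.1}$$

Since $\tau$ is injective, an identity among nodes holds if and only if it holds after a multiple of $P$ is added to all indices. We use this to interpret identities that involve negative indices. Then (3.1) holds for every $i\in\mathbb Z$.

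Let $\mathcal U\subset\mathcal A$ be the real span of $1$ and the sequences $u(q+Pk+i)$, $i\ge-m$. It is finite dimensional, is mapped into itself by $\tau$, and contains the drives. Put $B=\mathbb R(\mathcal U)$. Let $\Gamma$ be the $\mathbb Q$-span of the real constants and the $g_{(j,i)}$ with $j\ge1$, $i\ge0$.

*Proposition 3.2:* If $\gamma_1,\dots,\gamma_p\in\mathcal A$ are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(\gamma_1,\dots,\gamma_p,e^{\gamma_1},\dots,e^{\gamma_p})$ has transcendence degree at least $p$ over $\mathbb R$.

*Proof:* Suppose the degree is less than $p$. Let $J$ be the ideal of real polynomial relations satisfied by $(\gamma,e^\gamma)$. Take a closed cube containing all the points $\gamma(k)\in\mathbb R^p$. Let $S$ be the set of $t$ in the cube for which $(t,e^t)$ satisfies $J$. By F2, $S$ is a finite union of connected analytic manifolds.

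On each manifold the functions $t_a,e^{t_a}$ satisfy $J$, so they generate a field of transcendence degree less than $p$. By F3, applied in a chart, some nontrivial integer combination of the $t_a$ is constant on the manifold. This is trivially true if the manifold is a point.

Since every $\gamma(k)$ lies in $S$, a finite product $\prod(\mathbf m\cdot\gamma-c)$ vanishes, where each $\mathbf m\in\mathbb Z^p$ is nonzero and each $c$ is real. As $\mathcal A$ is a domain, one factor vanishes. This contradicts the independence. □

*Proposition 3.3:* Let $\beta_a,\gamma_a\in\mathcal A$ be finitely many sequences, each satisfying a linear recurrence with constant coefficients. Suppose no $\gamma_a-\gamma_b$, $a\ne b$, is constant. If $\sum_a\beta_ae^{\gamma_a}=0$, then every $\beta_a=0$.

*Proof:* After restricting $k$ to a progression, we may assume that the characteristic roots are nonzero and generate a torsion-free multiplicative group. By Proposition 3.1, nonzero sequences stay nonzero and nonconstant ones stay nonconstant. Logarithms of a basis of the group generate an additive group $\Omega\subset\mathbb C$ on which $\exp$ is injective.

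Each sequence now extends to an entire function of $t$ that is a finite sum of terms $c\,t^je^{\omega t}$ with $\omega\in\Omega$. By boundedness, each term is either undamped ($\operatorname{Re}\omega=0$, $j=0$) or damped ($\operatorname{Re}\omega<0$). Expanding the exponentials gives

$$F(t)=\sum_a\beta_a(t)e^{\gamma_a(t)}=\sum_{j,\omega}c_{j\omega}t^je^{\omega t},\qquad \sum_{j,\omega}|c_{j\omega}|<\infty, \tag{3.2}$$

and the series converges absolutely for every $t$.

For any $\sigma$, the products with sufficiently many damped factors have $\operatorname{Re}\omega<-\sigma$ and together contribute $O(e^{-(\sigma+1)t})$ as $t\to+\infty$. The other products involve only finitely many pairs $(\operatorname{Re}\omega,j)$. So if some $c_{j\omega}$ is nonzero, the nonzero terms have a largest real part $-\sigma$, and a largest $j$ for that real part. At the integers,

$$0=k^{-j}e^{\sigma k}F(k)=\sum_{\operatorname{Re}\omega=-\sigma}c_{j\omega}\,e^{\mathrm ik\operatorname{Im}\omega}+o(1).$$

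The numbers $e^{\mathrm i\operatorname{Im}\omega}$ in this sum are distinct. Multiplying by $e^{-\mathrm ik\operatorname{Im}\omega}$ and averaging over $k$ shows that each of its coefficients is zero, a contradiction.

Hence $F\equiv0$ on $\mathbb C$. Each $\gamma_a-\gamma_b$ is nonconstant and bounded on $[0,\infty)$, so it is not a polynomial. The $\beta_a$ have finite order, and F4 applies. □

The next proposition is the central step.

*Proposition 3.4:* If members of $\Gamma$ are linearly independent over $\mathbb Q$ modulo constants, their exponentials are algebraically independent over $B$.

*Proof:* It suffices to prove this for one $\mathbb Q$-basis of $\Gamma/\mathbb R$. Indeed, the exponentials of any two bases of a finite-dimensional subspace generate fields with the same algebraic closure.

The space $\Gamma/\mathbb R$ is a module over the principal ideal domain $\mathbb Q[\tau]$, generated by the $g_{(j,i)}$ with $0\le i<P$. It is therefore the direct sum of a torsion module $\Gamma_0/\mathbb R$, of finite dimension over $\mathbb Q$, and a free module with a basis represented by $\phi_1,\dots,\phi_\rho\in\Gamma$.

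The members of $\Gamma_0$ satisfy linear recurrences, as do all polynomials in members of $\mathcal U$. By Proposition 3.3, the exponentials of a basis of $\Gamma_0/\mathbb R$ are algebraically independent over $B$. The field

$$K_0=B(e^\gamma:\gamma\in\Gamma_0)$$

has finite transcendence degree over $\mathbb R$, and $\tau K_0\subset K_0$. It remains to show that the elements

$$\zeta_{t,a}=\exp(\tau^t\phi_a),\qquad t\ge0,\quad 1\le a\le\rho,$$

are algebraically independent over $K_0$.

Suppose not, and order them lexicographically by $(t,a)$. Some $\zeta_{t_0,a_0}$ is then algebraic over the field generated by $K_0$ and its predecessors. Applying powers of $\tau$ shows that the same is true of $\zeta_{t,a_0}$ for every $t\ge t_0$. So the fields $K_N=K_0(\zeta_{t,a}:t<N,\ a\le\rho)$ satisfy

$$\operatorname{trdeg}_{\mathbb R}K_N\le(\rho-1)N+O(1). \tag{3.3}$$

Now consider the $\rho N$ elements $\tau^t\phi_a$ with $t<N$. They are rational combinations of constants and of $g_\nu$ with index below $PN+c$, where $c$ does not depend on $N$. By (3.1), they lie in the field generated by $B$, the $nM$ elements $g_\nu$ with index below $M$, and the $x_\mu$ with index below $PN+c$.

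For each such $\mu$, the element $g_\mu$ lies in $\Gamma_0+\operatorname{span}_{\mathbb Q}\{\tau^t\phi_a:t<N+c'\}$, where $c'\ge0$ does not depend on $N$. Thus $x_\mu=\tanh g_\mu$ is algebraic over $K_{N+c'}$. Proposition 3.2 and (3.3) now give

$$\rho N\le\operatorname{trdeg}_{\mathbb R}\mathbb R\big(\tau^t\phi_a,\zeta_{t,a}:t<N,\ a\le\rho\big)\le nM+\operatorname{trdeg}_{\mathbb R}K_{N+c'}\le(\rho-1)N+O(1).$$

This is false for large $N$. □

For a $\mathbb Q$-subspace $\Delta$ with $\mathbb R\subset\Delta\subset\Gamma$, put $F_\Delta=B(e^\delta:\delta\in\Delta)$.

*Proposition 3.5:* Let $\gamma_1,\dots,\gamma_s\in\Gamma\setminus\Delta$, with $\gamma_a\ne\pm\gamma_b$ for $a\ne b$. Then the $2s+1$ elements $1$, $\tanh\gamma_a$, $\tanh^2\gamma_a$ are linearly independent over $F_\Delta$.

*Proof:* Choose $\eta_1,\dots,\eta_p\in\Gamma$, linearly independent over $\mathbb Q$ modulo $\Delta$, such that

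$$2\gamma_a=\delta_a+\mathbf m_a\cdot\eta,\qquad\delta_a\in\Delta,\quad 0\ne\mathbf m_a\in\mathbb Z^p.$$

Choose $\mathbf h\in\mathbb Z^p$ so that each $N_a=\mathbf m_a\cdot\mathbf h$ is nonzero, and so that $|N_a|=|N_b|$ only if $\mathbf m_a=\pm\mathbf m_b$. Changing the signs of some $\gamma_a$, assume that all $N_a>0$. With $\theta_a=e^{\delta_a}$, the pairs $(N_a,\theta_a)$ are distinct.

By Proposition 3.4, the $e^{\eta_c}$ are algebraically independent over $F_\Delta$. In a linear relation we may therefore replace $e^{\eta_c}$ by $z^{h_c}$, with $z$ an indeterminate. This gives

$$\alpha_0+\sum_a\big(\alpha_aT_a+\alpha_a'T_a^2\big)=0,\qquad T_a=\frac{\theta_az^{N_a}-1}{\theta_az^{N_a}+1}. \tag{3.4}$$

Clear denominators so that the $\alpha$'s lie in $\mathcal A$. Since $\mathcal A$ is a domain, there is a time $k$ at which none of the nonzero $\alpha$'s and none of the nonzero differences $\theta_a-\theta_b$ vanishes. Evaluating there turns (3.4) into an identity of real rational functions, with all $\theta_a>0$ and the pairs $(N_a,\theta_a)$ still distinct.

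Suppose some $(\alpha_a,\alpha_a')$ is nonzero, and take such an $a$ with $N_a$ largest. Its term has a pole at $z_0=\theta_a^{-1/N_a}e^{\mathrm i\pi/N_a}$. Another nonzero term has a pole there only if $\theta_bz_0^{N_b}=-1$. Since $0<N_b\le N_a$, this forces $N_b=N_a$ and $\theta_b=\theta_a$. The pole is thus not canceled, a contradiction. So all $\alpha_a,\alpha_a'$ vanish, and then so does $\alpha_0$. □

Call nodes $\mu,\nu$ *twins* if $x_\mu=\pm x_\nu$. Proposition 3.5 with $\Delta=\mathbb R$ gives a cancellation rule for finite real combinations:

$$\sum_\mu c_\mu x_\mu\in\mathcal U\ \Longrightarrow\ \sum_{x_\mu=x_\nu}c_\mu-\sum_{x_\mu=-x_\nu}c_\mu=0\quad\text{whenever }x_\nu\text{ is nonconstant}. \tag{3.5}$$

Every infinite progression contains a translate of a subprogression of $\{q+Pk\}$. By Proposition 3.1, a record therefore has no duplicate exactly when no two distinct nodes are twins. In that case no node is constant, since a constant node $\nu$ is a twin of $\nu+P$.

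*Theorem 3.1:* Let $u$ be bounded with a rational $z$-transform, and let a network with $n$ units have a reduced record. Let a model with $\hat n$ units, with any delays and any initial state, satisfy $\hat y(k)=y(k)$ for all large $k$.

1. Then $\hat n\ge n$.
2. If $\hat n=n$, every nonzero connection weight of the model equals a true connection weight up to sign.
3. If, in addition, no two true units have the same multiset of magnitudes of nonzero outgoing weights, then the model is equivalent to the true network. Moreover, $\hat x_{\pi(j)}(k)=\epsilon_jx_j(k+s_j)$ for all large $k$.

*Proof:* Apply the preceding propositions to the two networks together.

Suppose $g_\nu=\pm\hat g_{\hat\nu}$, where $\nu$ and $\hat\nu$ are nodes or output nodes of the true network and the model, respectively. By (3.1),

$$\sum_\mu w_{\nu\mu}x_\mu\mp\sum_{\hat\mu}\hat w_{\hat\nu\hat\mu}\hat x_{\hat\mu}\in\mathcal U. \tag{3.6}$$

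A parent of $\nu$ is nonconstant and has no other twin in the true network. By (3.5), it has a twin in the model. The output nodes of the two networks agree, and every true node is an ancestor of an output node. By induction, every true node has a twin in the model.

Choose such a twin $\varphi(\nu)$ for each true node with index in $[0,P)$, and extend by $\varphi(\nu+P)=\varphi(\nu)+P$. Distinct true nodes are not twins, so $\varphi$ is injective. Since it commutes with the shift by $P$, it is also injective on classes of nodes modulo $P$. Hence $nP\le\hat nP$, which is the first assertion.

If $\hat n=n$, then $\varphi$ is a bijection, so no two distinct model nodes are twins. Write $\hat x_{\varphi(\nu)}=\epsilon_\nu x_\nu$, and let $\varphi$ fix the output nodes with sign $+1$. Applying (3.5) to (3.6), and then using (3.1), gives

$$\hat w_{\varphi(\nu)\varphi(\mu)}=\epsilon_\nu\epsilon_\mu w_{\nu\mu},\qquad \hat v_{\varphi(\nu)}=\epsilon_\nu v_\nu. \tag{3.7}$$

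This proves the second assertion.

It remains to show that the matching does not vary with time. The multiset of outgoing magnitudes of a node depends only on its unit, and it is preserved by $\varphi$. Under the last hypothesis, nodes of different true units therefore go to different model units. Since there are $n$ units on each side,

$$\varphi(j,i)=\big(\pi(j),\,i-s_j(i)\big)$$

for a permutation $\pi$.

Suppose $s_j(i)=s_j$ and $\epsilon_{(j,i)}=\epsilon_j$ do not depend on $i$, as is the case for $j=0$. Let unit $l$ be connected to $j$ with a nonempty set $I$ of delays, and let $\hat I$ be the set of delays from $\pi(l)$ to $\pi(j)$. Comparing the children of $(l,i)$ with those of $\varphi(l,i)$ gives

$$\hat I=I-s_j+s_l(i).$$

Since $I$ is finite and nonempty, $s_l(i)$ does not depend on $i$. Then (3.7), for one delay in $I$, shows the same for $\epsilon_{(l,i)}$. Induction along paths to the output covers all units, and (3.7) becomes (2.5) and (2.6). □

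For generic networks, the absence of duplicates follows from much simpler conditions.

*Proposition 3.6:* A record of a generic network is reduced in each of the following cases.

(a) The network is primitive, and its hidden signals are not all eventually periodic.

(b) The input is a sum of sinusoids with frequencies $\lambda_a$, and none of the numbers $\lambda_a$ and $\lambda_a\pm\lambda_b$ ($a\ne b$) is a rational multiple of $\pi$. Every unit lies on a path to the output that starts at a unit with nonconstant drive. The units without incoming connections have distinct $|b_j|$.

*Proof:* Suppose a node $\nu$ is constant. Then $\sum_\mu w_{\nu\mu}x_\mu\in\mathcal U$. By (3.5), a nonconstant parent would give a vanishing signed sum of weights, contrary to genericity. Hence all ancestors of $\nu$ are constant, and by (3.1) so are the drives of $\nu$ and its ancestors. In case (a), the ancestors include $P$ consecutive nodes of every unit, so the hidden signals are eventually periodic. In case (b), a nonconstant drive is constant along a progression, which the frequency condition forbids. So no node is constant.

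Next suppose $x_{\nu'}=\epsilon x_\nu$ with $\nu'\ne\nu$, and let $\mu$ be a parent of $\nu$ through the weight $w$. Apply (3.5) at $\mu$ to the identity $g_{\nu'}-\epsilon g_\nu=0$. The result is an integer relation among the weights, in which each weight occurs at most once from $\nu$ and at most once from $\nu'$. By genericity, the occurrence of $w$ from $\nu$ must be canceled by one from $\nu'$. Thus $\nu'=\nu+s$ for some $s\ne0$, and $x_{\mu+s}=\epsilon x_\mu$. Repeating the argument and using (3.1) gives

$$x_{\mu+s}=\epsilon x_\mu,\qquad v_{\mu+s}=\epsilon v_\mu \tag{3.8}$$

for $\mu=\nu$ and for all its ancestors.

In case (a), every node has a parent, and (3.8) gives all hidden signals the eventual period $2|s|$. This is excluded.

In case (b), (3.8) also holds if neither $\nu$ nor $\nu'$ has a parent, because comparison of the constant terms of their drives puts them in the same unit. Applied at a unit with nonconstant drive, (3.8) gives $e^{\mathrm i\lambda_as}=\epsilon$ for some $a$, which is impossible. □

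*Corollary 3.1:* Let $u$ be bounded with a rational $z$-transform. Let a record of a generic network with $n$ units satisfy (a) or (b) of Proposition 3.6.

1. Every model with at most $n$ units whose output eventually equals $y$ is equivalent to the true network.
2. Let $\mathcal W$ be a compact set of parameter vectors of $n$-unit models. There is a $d_0$ such that every model in $\mathcal W$, from any initial state, that has zero error on $1\le k\le d_0$ is equivalent to the true network.

*Proof:* The nonzero weights of a generic network have distinct magnitudes, so the first assertion follows from Proposition 3.6 and Theorem 3.1. For the second, each $\hat y(k)-y(k)$ is a real analytic function of the model's parameters and initial state, which range over a compact set. By F1, finitely many of these functions have the same common zeros there as all of them. □

This supplies the step left open in [1]. Suppose some chromosome reproduces the noise-free data exactly. By [1, Th. 3.1], the probability that the best chromosome has zero error tends to one. Under the hypotheses of Corollary 3.1, with window size $d\ge d_0$, so does the probability that the best chromosome is equivalent to the true network.

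Corollary 3.1 may draw its information from a transient. The next theorem shows that one aperiodic sinusoid makes the excitation persistent.

*Theorem 3.2:* Let $u$ be bounded with a rational $z$-transform, and let the true network be generic with $n$ units. Assume one of the following:

- The network is primitive, and some drive $v_j$, $j\ge1$, contains an undamped sinusoid whose frequency is not a rational multiple of $\pi$.
- Condition (b) of Proposition 3.6 holds.

Let $\mathcal W$ be a compact set of parameter vectors of $n$-unit models. Let $\mathcal Z\subset\mathcal W$ consist of those equivalent to the true network for the input $u_\infty$. Then for every $\varepsilon>0$ there are $\eta>0$ and $d_0$ such that

$$\hat W\in\mathcal W,\quad d\ge d_0,\quad e<\eta\quad\Longrightarrow\quad\operatorname{dist}(\hat W,\mathcal Z)<\varepsilon. \tag{3.9}$$

This holds for every window position $k_0\ge0$ and all initial states of both networks. If $u_\infty$ satisfies the linear condition, then $\mathcal Z$ is finite.

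*Proof:* Suppose (3.9) fails. Then there are models $\hat W_t$ at distance at least $\varepsilon$ from $\mathcal Z$, together with initial states and windows, such that $d_t\to\infty$ and $e_t\to0$.

Choose integers $L_t\to\infty$ with $L_t\le d_t/4$ and $L_te_t\to0$. The second half of the window contains at least $d_t/(4L_t)$ disjoint blocks of length $L_t$. On one of them the total squared error is at most $4L_te_t$. Its starting time $k_t$ tends to infinity.

Pass to a subsequence along which $\hat W_t\to\hat W$ and the joint state at time $k_t$ converges. By continuity, the limit gives records of the true network and of $\hat W$ with identical outputs. Their input is $u'(k)=\lim_tu(k+k_t)$. This is $u_\infty$ with each component $e^{\mathrm i\lambda k}$ multiplied by a constant of modulus one, the constant component being unchanged.

Condition (b), if assumed, still holds for $u'$. In the primitive case, some limit drive is not eventually periodic, so by (2.1) the limit hidden signals are not all eventually periodic. Corollary 3.1 therefore shows that $\hat W$ is equivalent to the true network for the input $u'$. Condition (2.6) can be checked one frequency at a time, so it also holds for $u_\infty$. Thus $\hat W\in\mathcal Z$, a contradiction.

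Finally, (2.5) along paths to the output bounds the $s_j$, so there are finitely many choices of $(\pi,\epsilon,s)$. Under the linear condition, each choice gives at most one parameter vector. □

Theorem 3.2 also covers measurement noise in the GA. Let $\mathcal W$ be the finite set of chromosomes, each run from a fixed initial state, and suppose one of them reproduces $y$. Add independent, identically distributed noise of mean zero and finite variance to $y$. By the strong law, the cross term between the noise and each bounded sequence $y-\hat y$ averages to zero. Take $\varepsilon$ smaller than the spacing of the chromosomes. Then, almost surely, every minimizer of the noisy error lies in $\mathcal Z$ for all large $d$.

Gradient methods express excitation through the sensitivities of the output. Let $W$ consist of the *nonzero* connection weights and all the $a_{jr}$ and $b_j$. Put $\psi(k)=\partial y(k)/\partial W$, with the initial state held fixed.

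*Theorem 3.3:* Let $u$ be bounded, have a rational $z$-transform, and satisfy the linear condition. If the record is reduced, then for every $k_0$ the matrix $\sum_{k=k_0+1}^{k_0+d}\psi(k)\psi(k)^T$ is positive definite for all large $d$.

*Proof:* The kernels of these matrices decrease with $d$. It is therefore enough to show that $\dot W=0$ whenever $\dot W^T\psi(k)=0$ for all large $k$. Denote derivatives in the direction $\dot W$ by dots. For index at least $M$,

$$\dot g_\nu=\sum_{\mu\text{ parent of }\nu}\big[w_{\nu\mu}(1-x_\mu^2)\,\dot g_\mu+\dot w_{\nu\mu}x_\mu\big]+\dot v_\nu,\qquad\dot v_\nu\in\mathcal U. \tag{3.10}$$

The sequences $\dot g_\nu$ need not lie in $\mathcal A$. We regard them as elements of the vector space $\mathcal S=\mathbb R^{\mathbb N}\otimes_{\mathcal A}\operatorname{Frac}\mathcal A$, which contains $\operatorname{Frac}\mathcal A$. We claim that, for every finite set $E$ of nodes with sufficiently large indices and all real $c_\nu,c_\nu'$,

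$$\sum_{\nu\in E}\big[c_\nu(1-x_\nu^2)\,\dot g_\nu+c_\nu'x_\nu\big]\in\mathcal U\ \Longrightarrow\ c_\nu\dot g_\nu=0\text{ and }c_\nu'=0\text{ for all }\nu\in E. \tag{3.11}$$

Order the nodes by index and then by unit, so that parents precede children. Define the *level* of a node to be its last parent, or $-\infty$ if it has none. Delete from $E$ the nodes that satisfy the conclusion. Suppose some remain, and let $\ell$ be their highest level. If $\ell=-\infty$, then $\dot g_\nu\in\mathcal U$ on $E$, and Proposition 3.5 with $\Delta=\mathbb R$ gives a contradiction.

Otherwise, let $\Delta\subset\Gamma$ be spanned by the constants and the $g_\mu$ of level below $\ell$. If $\nu$ has level $\ell$, then $g_\nu\notin\Delta$. This follows from (3.5), because $x_\ell$ occurs in (3.1) for $g_\nu$ and for no generator of $\Delta$.

Fix, independently of $E$, a basis $f_1,\dots,f_p$ over $F_\Gamma$ for the span of $1$ and the $\dot g_\mu$ with index in $[0,M)$. The finitely many coordinates of these elements lie in $F_\Delta$ once the indices in $E$ are large enough. So these elements belong to $V=\sum_aF_\Delta f_a$. If a node of index at least $M$ has level at most $\ell$, its parents $\mu$ have level below $\ell$, and so $x_\mu\in F_\Delta$. Induction on (3.10) gives $\dot g_\nu\in V$ for every node of nonnegative index and level at most $\ell$.

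The relation in (3.11) now reads

$$\sum_{\nu\in E\text{ of level }\ell}\big[(c_\nu\dot g_\nu)(1-x_\nu^2)+c_\nu'x_\nu\big]+f=0,$$

with $c_\nu\dot g_\nu$, $c_\nu'$ and $f$ in $V$. Taking coordinates in the basis $f_1,\dots,f_p$ gives $p$ relations over $F_\Delta$. By Proposition 3.5, all their coefficients vanish. This contradicts the choice of $E$ and proves (3.11).

At output nodes of large index we have $\dot g_\nu=0$. Then (3.10) and (3.11) give $\dot w_{\nu\mu}=0$ and $\dot g_\mu=0$ for each parent $\mu$, and hence $\dot v_\nu=0$. Repeating this along paths to the output shows that all $\dot w_{jlr}=0$ and that all $\dot v_j(k)=0$ for large $k$. The linear condition then gives $\dot W=0$. □

## IV. Examples

The first example applies the results to the standard recurrent network. The others show that several hypotheses cannot simply be omitted.

*Example 4.1: (Recurrent Networks)* Consider

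$$x(k)=\tanh\big(Hx(k-1)+a\,u(k-1)+b\big),\qquad y(k)=c^Tx(k)+b_0, \tag{4.1}$$

where the entries of $H$ and $c$ are nonzero and generic. This network is primitive. For models of the same form, (2.5) forces every $s_j=0$, so equivalence reduces to a signed permutation of the units.

Let $u(k)=\cos\lambda k$ with $\lambda/\pi$ irrational, and let $a\ne0$. Then Theorems 3.2 and 3.3 apply to all $n^2+3n+1$ parameters, however large $H$ may be. The steady response of a linear filter to the same input reveals two numbers.

Now let $u=0$, and suppose $H$ is invertible. The state update is injective, so an eventually periodic orbit is periodic. By Corollary 3.1, the free response from *any* initial state that is not a periodic point determines $H$, $b$, $c$ and $b_0$ up to a signed permutation. The orbit may converge, oscillate quasi-periodically, or be chaotic. Some exception for periodic points is necessary, since the record at a fixed point is a single number. □

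*Example 4.2: (Units That Exchange Roles)* Let $x_j(k)=\tanh x_j(k-1)$ for $j=1,2$, and let $y=x_1+x_2$. Start from two positive values, neither on the orbit of the other. The record is reduced. The crossed network

$$\hat x_1(k)=\tanh\hat x_2(k-1),\qquad\hat x_2(k)=\tanh\hat x_1(k-1)$$

gives the same output from the same state. It has no self-loops, so it is not equivalent. Here the matching (3.7) has period two, and the extra hypothesis in the third part of Theorem 3.1 is needed. □

*Example 4.3: (A Nonlinearly Generated Input)* Let $u$ be positive and satisfy $u(k)=\tanh u(k-1)$. The one-unit network $y(k)=x(k)=\tanh u(k-2)$ has a reduced record. Its output is reproduced by the model $\hat y(k)=u(k-1)$, which has no units. Theorem 3.1 therefore fails for general bounded inputs. □

*Example 4.4: (A Connection of Weight Zero)* Let $u$ be an aperiodic sinusoid, and take

$$x_1(k)=\tanh 2u(k-1),\qquad x_2(k)=\tanh\big(u(k-1)+w\,x_1(k)\big),\qquad y=c_1x_1+c_2x_2.$$

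At $w=0$, $c_1\ne0$, $c_2=1$, the record is reduced. However, the identity $(1-\tanh^2g)\tanh2g=2\tanh2g-2\tanh g$ gives

$$\frac{\partial y}{\partial w}=2\frac{\partial y}{\partial c_1}-2\frac{\partial y}{\partial c_2}.$$

So Theorem 3.3 does not extend to arbitrary connections of weight zero. □

## V. Concluding Remarks

For generic primitive tanh filters driven by bounded inputs with rational $z$-transforms, the connection weights are identifiable as soon as the hidden motion is not eventually periodic. One aperiodic sinusoid that reaches a unit makes this excitation persistent. The number of spectral lines matters only for the input taps and biases.

The results are qualitative. The window length $d_0$ and the threshold $\eta$ come from compactness and are not computed, and a record that identifies a network exactly may do so with very poor conditioning. Nothing is claimed about the time that the GA, or any other method, needs to find the minimizer. Other nonlinearities, including the frequency modulation models of [1], are not covered.
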